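# Between Mordukhovich and Strong Stationarity for Mathematical Programs with Switching Constraints: A Threshold at One Half

Claude

*Autonomous unpublished manuscript*

**Abstract** Local minimizers of a mathematical program with switching constraints (MPSC) are Mordukhovich (M-) stationary under weak constraint qualifications. We ask how much of the gap between M-stationarity and strong stationarity an algorithm can close. Under the MPSC linear independence constraint qualification, the defect of an M-stationary point is the number of the $l$ switching pairs at which strong stationarity fails. First we show that, if every branch has a minimizer, solving random branches reaches defect at most $l/2-t$ after at most $(l+1)e^{4t^2/l}$ trials on average. Then we prove a lower bound that matches this up to the constant in the exponent and polynomial factors in $l$. It holds for all randomized algorithms that use function values, gradients and exact branch solutions, on smooth strongly convex objectives with unrestricted condition number. Finally, for explicit convex quadratic programs with switching and sign constraints, we show that reaching defect $l/2-l^{1-\gamma}$ is PLS-hard for some constant $\gamma>0$.

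**Keywords** Mathematical program with switching constraints · Stationarity · Query complexity · Polynomial local search

**Mathematics Subject Classification (2010)** 90C30 · 90C46 · 90C60

## 1 Introduction

The mathematical program with switching constraints (MPSC) and its Mordukhovich (M-) and strong (S-) stationarity conditions are due to Mehlitz (2020). Li & Guo (2019) proved that local minimizers are M-stationary under tailored constant rank and normality conditions. They also showed that Bouligand (B-) stationarity is strictly stronger than M-stationarity. Sharper optimality conditions and error bounds were obtained by Liang & Ye (2021) and Xu & Ye (2022). For the related complementarity constraints, methods that move between branches to reach B-stationary points were proposed by Nurkanović & Leyffer (2025) and, with random choices, by Hu et al. (2026).

The proof of Li & Guo (2019, Theorem 3.1) obtains an M-multiplier from a single, arbitrary branch. This explains why M-stationarity is easy to attain, and also why it is weak: the resulting point may admit a descent direction at every one of the $l$ switching pairs. We call the number of such pairs the *defect*. Under the MPSC linear independence constraint qualification (MPSC LICQ), it counts the S-stationarity conditions that fail.

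In this paper we determine how far the defect can be reduced. If all branches have minimizers and satisfy Guignard's constraint qualification, then polynomially many random branches give defect $l/2-\Omega(\sqrt{l\log l})$. Our main result, Theorem 4.1, shows that this order is optimal in an oracle model, even when MPSC LICQ holds everywhere and the objective is smooth and strongly convex. More precisely, with no restriction on the condition number, defect $l/2-t$ costs $\exp(\Theta(t^2/l))$ queries up to polynomial factors in $l$. Theorem 4.2 shows that the fraction one half is also the limit for explicit convex quadratic programs with switching and sign constraints, unless every problem in the class PLS (polynomial local search) has a randomized polynomial-time algorithm.

The closest lower bounds that we know for optimization concern points satisfying *all* conditions of some local optimality notion. They include Aldous (1983) for local search on the cube, Ahmadi & Zhang (2022) for local minimizers of quadratic programs, and Fearnley et al. (2023, 2024) for KKT points. They do not give hardness when almost half of the conditions may fail. Rubinstein (2016) allowed a small constant fraction of failures for Nash equilibria, and our use of error-correcting codes is in the same spirit. Other borrowed techniques are credited where they occur.

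Section 2 fixes the notation and collects two elementary lemmas. Section 3 introduces the defect and bounds it for a random branch. Section 4 proves the lower bounds.

## 2 Preliminaries

We write $[l]=\{1,\dots,l\}$, $\|\cdot\|$ for the Euclidean norm, and $d_H$ for the Hamming distance. For $s\in\{0,1\}^l$, the vector $s^i$ differs from $s$ exactly in position $i$. We consider

$$\min f(x)\quad\text{s.t.}\quad g(x)\le 0,\quad h(x)=0,\quad G_i(x)H_i(x)=0,\ \ i\in[l],\tag{1}$$

with continuously differentiable data. An index $i$ is *biactive* at $x$ if $G_i(x)=H_i(x)=0$. The *branch* $\mathrm{NLP}(s)$ replaces the $i$th switching constraint by $G_i(x)=0$ if $s_i=1$, and by $H_i(x)=0$ if $s_i=0$. Its feasible set is denoted by $\mathcal X_s$.

**Definition 2.1** (Mehlitz, 2020) A *multiplier* at a feasible point $x$ is a vector $(\lambda,\rho,\mu,\nu)$ such that

$$\nabla f(x)+\nabla g(x)\lambda+\nabla h(x)\rho+\nabla G(x)\mu+\nabla H(x)\nu=0,$$
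$$\lambda\ge0,\qquad \lambda^\top g(x)=0,\qquad \mu_iG_i(x)=\nu_iH_i(x)=0,\ \ i\in[l].$$

The point is *M-stationary* if some multiplier has $\mu_i\nu_i=0$ at all biactive indices. It is *S-stationary* if some multiplier has $\mu_i=\nu_i=0$ at all biactive indices. *MPSC LICQ* holds at $x$ if the gradients of those $g_j,h_j,G_i,H_i$ that vanish at $x$ are linearly independent.

By Farkas' lemma, B-stationarity in the sense of Li & Guo (2019) means that $x$ is a KKT point of every branch containing it. The following counterpart is implicit in their proof of Theorem 3.1.

**Lemma 2.1** *A point $x\in\mathcal X_s$ is a KKT point of $\mathrm{NLP}(s)$ iff some multiplier has $\nu_i=0$ whenever $s_i=1$ and $\mu_i=0$ whenever $s_i=0$. Consequently, $x$ is M-stationary iff it is a KKT point of some branch.*

*Proof* The first statement is the KKT system written out, and such a multiplier certifies M-stationarity. Conversely, take a multiplier certifying M-stationarity. For each $i$, one of $G_i,H_i$ vanishes at $x$ while the other has a zero multiplier. Imposing the former for each $i$ gives the required branch. □

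For a finite family $\mathcal A$ of affine functions on $\mathbb R^n$ and $\eta>0$, consider the Moreau envelope

$$e_{\mathcal A}(x):=\min_y\Big\{\max_{A\in\mathcal A}A(y)+\frac1{2\eta}\|y-x\|^2\Big\}.$$

It is convex and has a Lipschitz gradient (Rockafellar & Wets, 1998). The minimizer $y$ is characterized by

$$(x-y)/\eta\in\operatorname{conv}\{\nabla A: A\in\mathcal A\text{ is maximal at }y\},\tag{2}$$

and $\nabla e_{\mathcal A}(x)=(x-y)/\eta$. By Carathéodory's theorem, at most $n+1$ functions are needed in (2). We call such a subfamily a *support* of $\mathcal A$ at $x$.

**Lemma 2.2** *Suppose that all functions in $\mathcal A$ and $\mathcal A'$ have gradients of norm at most $D$, and let $\eta=1/(2D^2)$.*

*(i) If $A\in\mathcal A$ exceeds every other member of $\mathcal A$ at $x$ by at least $1$, then $\nabla e_{\mathcal A}(x)=\nabla A$.*

*(ii) Suppose that $\mathcal A'$ contains a support of $\mathcal A$ at $x$, and that $A'(x)\le\max_{A\in\mathcal A}A(x)-1$ for all $A'\in\mathcal A'\setminus\mathcal A$. Then $e_{\mathcal A}$ and $e_{\mathcal A'}$ have the same value and gradient at $x$.*

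*Proof* If $\|y-x\|\le\eta D$, each affine function changes by at most $1/2$ between $x$ and $y$. In (i), $A$ is therefore maximal at $y=x-\eta\nabla A$, so (2) holds. In (ii), let $y$ satisfy (2) for $\mathcal A$. Both families have the same maximum at $y$, and the support attains it. Hence $y$ satisfies (2) for $\mathcal A'$ too. □

## 3 Stationarities

We first define a scale that leads from M-stationarity towards B-stationarity.

**Definition 3.1** For a KKT point $x$ of $\mathrm{NLP}(s)$, let

$$I(x,s):=\{i\in[l]: x\in\mathcal X_{s^i}\text{ and }x\text{ is not a KKT point of }\mathrm{NLP}(s^i)\}.$$

The *defect* $\operatorname{def}(x)$ of an M-stationary point is the minimum of $|I(x,s)|$ over all branches of which $x$ is a KKT point.

Thus $i\in I(x,s)$ means that switching pair $i$ opens a descent direction in the linearized cone. Every B-stationary point has defect zero.

**Proposition 3.1** *Let MPSC LICQ hold at a KKT point $x$ of $\mathrm{NLP}(s)$. Then $I(x,s)$ is the set of biactive indices with $(\mu_i,\nu_i)\ne(0,0)$. In particular, defect zero, S-stationarity and B-stationarity are equivalent at $x$.*

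*Proof* The multiplier is unique, and $x\in\mathcal X_{s^i}$ iff $i$ is biactive. For such an index, Lemma 2.1 shows that $x$ is a KKT point of both $\mathrm{NLP}(s)$ and $\mathrm{NLP}(s^i)$ iff $\mu_i=\nu_i=0$. The same lemma shows that an S-stationary point is B-stationary. □

### 3.1 The defect of a random branch

For an integer $0\le r\le l$, put $B(l,r):=2^{-l}\sum_{j\le r}\binom lj$.

**Theorem 3.1** *Suppose that every branch $\mathrm{NLP}(s)$ has a global minimizer $x^s$, and let $s$ be uniformly distributed on $\{0,1\}^l$.*

*(i) If MPSC LICQ holds at every $x^s$, then every $x^s$ is M-stationary and*
$$\Pr[\operatorname{def}(x^s)\le r]\ge B(l,r).$$

*(ii) If, at every $x^s$, all branches containing it satisfy Guignard's constraint qualification, then every $x^s$ is M-stationary and*
$$\Pr[\operatorname{def}(x^s)\le r]\ge B(l,r)/(r+1).$$

The hypothesis of (ii) holds under each condition in Li & Guo (2019, Definition 4.2). Indeed, each of them implies MPSC quasi-normality or the MPSC relaxed constant positive linear dependence condition. The former passes to branches by definition, and the latter does so by Xu & Ye (2022).

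Both counting arguments below come from combinatorics. Part (i) uses the polynomial argument behind Sauer's bound for teaching sets (Samei et al., 2014). Part (ii) is a form of the bootstrap percolation bound of Morrison & Noel (2018), proved as in Hambardzumyan et al. (2020).

*Proof* In both cases $x^s$ is a KKT point of $\mathrm{NLP}(s)$, hence M-stationary. Write $I(s):=I(x^s,s)$ and $v(s):=f(x^s)$.

(i) Let $s'\ne s$ agree with $s$ outside $I(s)$. Then $x^s\in\mathcal X_{s'}$. By Lemma 2.1 and Proposition 3.1, $x^s$ is not a KKT point of $\mathrm{NLP}(s')$. Since LICQ holds for that branch at $x^s$, we obtain $v(s')<v(s)$.

Let $P_s$ be the indicator function of the set of vectors that agree with $s$ outside $I(s)$. It is a multilinear polynomial of degree $l-|I(s)|$. The functions $P_s$ are linearly independent. Indeed, in a nontrivial linear combination, choose $s$ with a nonzero coefficient and with $v(s)$ largest; all other terms vanish at $s$. Comparing dimensions gives

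$$\#\{s:|I(s)|>r\}\le\sum_{j<l-r}\binom lj=\sum_{j>r}\binom lj,$$

which proves (i).

(ii) If $i\in I(s)$, Guignard's condition shows that $x^s$ does not minimize $\mathrm{NLP}(s^i)$. Hence $v(s^i)<v(s)$.

Let $\mathcal V$ be the vector space of families $(q_s)_{s\in\{0,1\}^l}$ of univariate polynomials of degree at most $r$ such that $q_s(i)=q_{s^i}(i)$ for all $s$ and $i$. For every $J\subseteq[l]$ with $|J|\le r$, it contains the family

$$q_s(\xi)=\prod_{i\in J}s_i(\xi-i).$$

Evaluation at $\xi=0$ shows that these families are linearly independent. Thus $\dim\mathcal V\ge2^lB(l,r)$.

Suppose that a member of $\mathcal V$ has $q_s=0$ whenever $|I(s)|\le r$. If this member is nonzero, choose $s$ with $q_s\ne0$ and $v(s)$ smallest. Then $q_s(i)=q_{s^i}(i)=0$ at all $i\in I(s)$. These are more than $r$ points, which is impossible. Therefore $\dim\mathcal V\le(r+1)\,\#\{s:|I(s)|\le r\}$, and (ii) follows. □

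For $r=l/2-t$ with $t\ge 0$, the entropy bound for binomial coefficients gives

$$B(l,r)\ge2^{-l}\binom lr\ge\frac{e^{-4t^2/l}}{l+1}.\tag{3}$$

**Example 3.1** Minimize $\sum_i\big(x_{i,0}^2+(x_{i,1}-1)^2\big)$ subject to $x_{i,0}x_{i,1}=0$, $i\in[l]$. The defect of $x^s$ is the number of zeros in $s$. Hence Theorem 3.1(i) holds with equality for every $r$.

In this example, one gradient evaluation reveals the best branch. The next section constructs problems for which adaptive use of such information gains little.

## 4 Lower Bounds

We work with the model problem

$$\min_{x\in\mathbb R^{2l}} f(x)\quad\text{s.t.}\quad x_{i,0}\,x_{i,1}=0,\ \ i\in[l].\tag{4}$$

MPSC LICQ holds at every feasible point, and $\mathcal X_s=\{x:x_{i,1-s_i}=0,\ i\in[l]\}$.

Given sets $I(s)\subseteq[l]$, define $p^s,a^s\in\{0,1\}^{2l}$ by

$$p^s_{i,c}=1\iff c=s_i\text{ and }i\notin I(s),\qquad a^s_{i,c}=1\iff c=1-s_i.\tag{5}$$

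**Lemma 4.1** *Let $f$ be differentiable and strictly convex. Suppose that $\nabla f(p^s)=-Ca^s$ for all $s$, where $C>0$. Then $p^s$ is the unique minimizer of $\mathrm{NLP}(s)$, the M-stationary points of (4) are exactly the points $p^s$, and $\operatorname{def}(p^s)=|I(s)|$.*

*Proof* The point $p^s$ belongs to the subspace $\mathcal X_s$, and $a^s$ is orthogonal to that subspace. So $p^s$ is the only KKT point of the branch. Its biactive set is $I(s)$, and each pair has a nonzero multiplier. Apply Lemma 2.1 and Proposition 3.1. □

### 4.1 Query complexity

An algorithm may adaptively make two kinds of queries. A *point query* at any $x\in\mathbb R^{2l}$ returns $f(x)$ and $\nabla f(x)$. A *branch query* at $s$ returns the exact minimizer of $\mathrm{NLP}(s)$. Computation between queries is free.

Let $Q(l,r)$ be the least number of queries with which a randomized algorithm finds an M-stationary point of (4) of defect at most $r$, with probability at least $1/2$, for every strongly convex $f$ with a Lipschitz gradient.

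**Theorem 4.1** *Let $r=l/2-t$ be a nonnegative integer, where $t\ge3$. Then*

$$\frac1{4l}\exp\Big(\frac{\lfloor t/3\rfloor^2}{2l}\Big)-1\ \le\ Q(l,r)\ \le\ 4(l+1)\exp\Big(\frac{4t^2}{l}\Big).$$

*The lower bound holds for objectives whose M-stationary points all lie in $\{0,1\}^{2l}$. It remains valid if the output only has to be at maximum-norm distance less than $1/2$ from an M-stationary point of defect at most $r$.*

The proof hides a sequence of random target branches. Agreeing with a target in slightly more than half of the positions already activates the next target. The positions that certify this agreement cannot contribute to the defect, so the certificates must be short. The next lemma provides them. It is a standard random covering argument, related to the approximation of majority by narrow disjunctive normal forms in O'Donnell & Wimmer (2007).

**Lemma 4.2** *Let $1\le w\le l/6$ be an integer. There is a family $\mathcal W$ of $w$-element subsets of $[l]$ such that every subset of size at least $l/2+2w$ contains a member of $\mathcal W$, and*

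$$|\mathcal W|\,2^{-w}\le\pi:=2l\,e^{-w^2/l}.$$

*Proof* A uniformly random $w$-element set lies in a given set of size at least $l/2+2w$ with probability at least

$$\Big(\frac{l/2+w}{l}\Big)^w\ge q:=2^{-w}e^{w^2/l}.$$

Take $\lceil l/q\rceil\le2l/q$ independent samples. The probability that some set of size at least $l/2+2w$ contains none of them is at most $2^le^{-l}<1$. □

*Proof of Theorem 4.1* For the upper bound, solve $\lceil1/B(l,r)\rceil$ independent random branches. One point query at each minimizer reveals its defect. Theorem 3.1(i) gives success probability at least $1-e^{-1}$, and (3) gives the stated number of queries.

For the lower bound we use smoothed maxima of affine functions, as in Guzmán & Nemirovski (2015), and reveal a random chain one element at a time, as in Carmon et al. (2020). Fix a query budget $T$ and put

$$w:=\lfloor t/3\rfloor,\quad K:=T+2,\quad C:=9l^2(K+1),\quad D:=10lC,\quad \eta:=\frac1{2D^2}.$$

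*Step 1: the targets.* Take $\mathcal W$ from Lemma 4.2 and fix an order on it. Let $z^1,\dots,z^{K+1}$ be independent and uniform in $\{0,1\}^l$. We say that $s$ *matches* $z$ if they agree on some member of $\mathcal W$. A fixed $s$ matches a uniform $z$ with probability at most $\pi$.

The *level* of $s$ is the largest $k\le K$ such that $s$ matches $z^k$, or $0$ if there is none. For $s$ of level $k\ge1$, let $W(s)$ be the first member of $\mathcal W$ on which $s$ and $z^k$ agree. At level $0$, let $W(s)=\emptyset$. For $s$ of level $k$, define

$$I(s):=\{i\notin W(s):s_i\ne z^{k+1}_i\},\qquad v(s):=2l\,d_H(s,z^{k+1})-9l^2k.$$

If $k<K$, then $s$ does not match $z^{k+1}$. Hence $d_H(s,z^{k+1})>l/2-2w$, and so

$$|I(s)|>l/2-3w\ge r\qquad\text{whenever $s$ has level less than }K.\tag{6}$$

Moreover,

$$v(s')\le v(s)-7l^2\qquad\text{whenever $s'$ has a higher level than }s.\tag{7}$$

*Step 2: the objective.* With $p^s$ and $a^s$ as in (5), put

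$$A_s(x):=v(s)-C\langle a^s,x\rangle-\langle p^s,x\rangle .$$

Let $\mathcal A$ consist of all $A_s$ together with the $4l$ *barrier functions* $D(\pm x_{i,c}-2)$. All their gradients have norm at most $D$. The function

$$f(x):=\tfrac12\|x\|^2+e_{\mathcal A}(x)$$

is strongly convex and has a Lipschitz gradient.

We claim that $A_s$ exceeds every other member of $\mathcal A$ at $p^s$ by at least $1$. We have $A_s(p^s)\ge v(s)-l\ge-C$, while the barrier functions are at most $-D$ there. For $s'\neq s$ there are two cases.

- Suppose that $s'$ agrees with $s$ outside $I(s)$. Then it agrees with $s$ on $W(s)$, so its level is at least that of $s$. If the levels are equal, $s'$ is strictly closer to the next target. Otherwise (7) applies. Either way, $A_{s'}(p^s)\le v(s')\le v(s)-2l$.
- Otherwise $\langle a^{s'},p^s\rangle\ge1$. Then $A_{s'}(p^s)\le2l^2-C\le v(s)-7l^2$.

This proves the claim. Lemma 2.2(i) now gives $\nabla f(p^s)=-Ca^s$. By Lemma 4.1 and (6), every M-stationary point of defect at most $r$ is a point $p^s$ with $s$ of level $K$.

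*Step 3: the information in one query.* Let $1\le k\le T$. Define $A_s^k$ and $p^{s,k}$ in the same way as $A_s$ and $p^s$, but count only matches with $z^1,\dots,z^k$ when computing the level. Let $\mathcal A_k$ consist of the barrier functions and those $A_s^k$ for which $s$ does not match $z^{k+1}$. These objects depend only on $z^1,\dots,z^{k+1}$. If the true level of $s$ is at most $k$, then $A_s=A_s^k\in\mathcal A_k$ and $p^s=p^{s,k}$.

For $x\in\mathbb R^{2l}$, define $\sigma(x)\in\{0,1\}^l$ by $\sigma(x)_i=1$ iff $x_{i,1}>x_{i,0}$. This vector minimizes $\langle a^s,x\rangle$ over $s$. Choose a support of $\mathcal A_k$ at $x$ by a fixed rule, and let $\Sigma_k(x)$ be the set of vectors $s$ for which $A_s^k$ occurs in it. Then $|\Sigma_k(x)|\le2l+1$. Consider the conditions:

(a) $\sigma(x)$ matches none of $z^{k+1},\dots,z^K$;

(b) no member of $\Sigma_k(x)$ matches any of $z^{k+2},\dots,z^K$.

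We claim that under (a) and (b), $e_{\mathcal A}$ and $e_{\mathcal A_k}$ have the same value and gradient at $x$.

By (b) and the definition of $\mathcal A_k$, every member of $\Sigma_k(x)$ has level at most $k$. So the support belongs to $\mathcal A$. Now let $A_s\in\mathcal A\setminus\mathcal A_k$. Then $s$ has level greater than $k$. By (a), $\sigma(x)$ has level at most $k$, so $A_{\sigma(x)}\in\mathcal A_k$. If $\|x\|_\infty\le3$, then (7) yields

$$A_s(x)-A_{\sigma(x)}(x)\le-7l^2+6l\le-1.$$

If $\|x\|_\infty>3$, some barrier function has the value

$$D(\|x\|_\infty-2)\ge\tfrac{10}{3}lC\|x\|_\infty\ge 2l^2+2lC\|x\|_\infty+1\ge A_s(x)+1.$$

The claim follows from Lemma 2.2(ii).

*Step 4: adaptive algorithms.* Fix a deterministic algorithm that makes $T$ queries. Run it against a simulated oracle which answers the $k$th query as follows. For a point query it uses $\frac12\|x\|^2+e_{\mathcal A_k}(x)$. For a branch query at $s$ it returns $p^{s,k}$.

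In this run, the $k$th query depends only on $z^1,\dots,z^k$. If it is a point query at $x$, then $\Sigma_k(x)$ depends only on $z^1,\dots,z^{k+1}$. By independence, (a) or (b) fails with probability at most $(2l+2)K\pi$. If it is a branch query at $s$, then $s$ has level greater than $k$ with probability at most $K\pi$. When none of these events occurs, induction on $k$ shows that the simulated run equals the true run.

The output $\bar x$ of the simulated run depends only on $z^1,\dots,z^{T+1}$, so it is independent of $z^K$. Suppose that $\|\bar x-p^s\|_\infty<1/2$ for some $s$ of level $K$. Then $\sigma(\bar x)$ agrees with $s$ on $W(s)$, and therefore matches $z^K$. This has probability at most $\pi$.

The true run thus succeeds with probability at most

$$\big(T(T+2)(2l+2)+1\big)\pi\le8l^2(T+1)^2e^{-w^2/l}.$$

By averaging, every randomized algorithm obeys the same bound on at least one choice of the targets. Success probability $1/2$ therefore requires $T+1\ge e^{w^2/(2l)}/(4l)$. □

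### 4.2 Convex quadratic programs

We next remove the oracle. Consider

$$\min f(x,y)\quad\text{s.t.}\quad x_{i,0}\,x_{i,1}=0,\ \ i\in[l],\qquad y\ge0,\tag{8}$$

where $f$ is a convex quadratic function with rational coefficients and every branch has a minimizer. The constraint functions are distinct coordinates, so MPSC LICQ holds at every feasible point.

Each branch can be solved exactly in polynomial time. By Theorem 3.1 and (3), for every constant $c$ and all large $l$, defect at most $l/2-c\sqrt{l\log l}$ can therefore be reached in expected polynomial time.

**Theorem 4.2** *There is a constant $\gamma>0$ such that it is PLS-hard to find an M-stationary point of (8) with defect at most $\max\{0,\ l/2-l^{1-\gamma}\}$.*

We use two published results.

**Lemma 4.3** (Morioka, 2001; see Fearnley et al., 2023) *The following problem, ITER, is PLS-complete. Given a Boolean circuit for a map $S$ of $\{0,\dots,2^n-1\}$ into itself, with $S(u)\ge u$ for all $u$ and $S(0)>0$, find $u$ such that $S(u)>u$ and $S(S(u))=S(u)$.*

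**Lemma 4.4** (Guruswami & Sudan, 2000) *For every $n$ and $0<\delta<1/2$ there is a code $E:\{0,1\}^n\to\{0,1\}^b$ with $b\le\operatorname{poly}(n,1/\delta)$ and the following properties. Encoding takes time $\operatorname{poly}(n,1/\delta)$. In such time one can also list all messages whose codewords agree with a given word in at least $(1/2+\delta)b$ positions.*

*Proof of Theorem 4.2* Take an instance of ITER, where we may assume $n\ge4$. Call $u$ *active* if $S(u)>u$. Use Lemma 4.4 with $\delta=1/n$, put $l:=nb$, and split $[l]$ into blocks $J_1,\dots,J_n$ of length $b$. There is an absolute constant $c_0$ with $l\le n^{c_0}$. For $\gamma:=1/(2c_0)$ we have $l^\gamma\le\sqrt n\le n/2$, so $2b\le l^{1-\gamma}$.

*Step 1: the targets.* For $s\in\{0,1\}^l$, let $u_j$ be the largest active number whose codeword agrees with block $j$ of $s$ in at least $(1/2+1/n)b$ positions. If there is none, let $u_j=0$, which is active too. Let $z^j\in\{0,1\}^l$ consist of $n$ copies of $E(S(u_j))$. Define

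$$v_j(s):=\sum_{i\notin J_j}(s_i\oplus z^j_i)-(l+1)u_j.$$

Let $j^*$ be the first index minimizing $v_j(s)$. Then $u_{j^*}=\max_ju_j$. Put

$$I(s):=\{i\notin J_{j^*}:s_i\ne z_i^{j^*}\},$$

and define $p^s$ by (5).

Suppose that $u_{j^*}$ does not solve ITER. Then $S(u_{j^*})$ is active and exceeds every $u_j$. Hence every block of $s$ differs from $E(S(u_{j^*}))$ in more than $(1/2-1/n)b$ positions. It follows that

$$|I(s)|>(n-1)\Big(\frac12-\frac1n\Big)b\ge\frac l2-2b\ge\max\Big\{0,\frac l2-l^{1-\gamma}\Big\}.\tag{9}$$

*Step 2: a linear relaxation.* Build a polynomial-size circuit with input $s$ and gates of fan-in at most two, consisting of the following parts:

- for each $j$, a subcircuit that reads only block $j$ and computes the bits of $u_j$ and $z^j$;
- one exclusive-or gate for each term $s_i\oplus z^j_i$;
- a subcircuit that computes the $2l$ bits of $p^s$ on distinct wires.

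Let $N$ be the number of wires, the first $l$ being the inputs, and let $\omega^s\in\{0,1\}^N$ be their values on input $s$. Both $v_j(s)$ and $p^s$ are linear functions of $\omega^s$. Denote these linear functions by $v_j(\omega)$ and $p(\omega)$.

We use the standard gate-by-gate relaxation. Let $P\subseteq[0,1]^N$ be the polytope in which, for each gate, the input and output values lie in the convex hull of its truth table.

Fix $s$ and $\omega\in P$. For each wire $g$ put $\delta_g:=|\omega_g-\omega_g^s|$, and let

$$\Delta_1:=\sum_{i\in[l]\setminus I(s)}\delta_i,\qquad\Delta_2:=\sum_{i\in I(s)}\delta_i.$$

At a gate $g$ with inputs $g',g''$, view $\omega$ as a probability distribution on the rows of the truth table. Each $\delta$ is then the probability that the corresponding wire differs from its value in $\omega^s$. Thus $\delta_g\le\delta_{g'}+\delta_{g''}$. At an exclusive-or gate we also have $\delta_g\ge\delta_{g'}-\delta_{g''}$.

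By induction, every wire satisfies $\delta_g\le2^N(\Delta_1+\Delta_2)$. Since $J_{j^*}\cap I(s)=\emptyset$, the wires for $u_{j^*}$ and $z^{j^*}$ satisfy $\delta_g\le2^N\Delta_1$.

Now consider the wire $s_i\oplus z_i^{j^*}$. For $i\in I(s)$, its value is $1$ in $\omega^s$ and at most $1-\delta_i+2^N\Delta_1$ in $\omega$. For the other $i\notin J_{j^*}$, its value is $0$ in $\omega^s$ and at most $\delta_i+2^N\Delta_1$ in $\omega$. With $R:=(l+1)N2^{n+N+1}$ we obtain

$$v_{j^*}(\omega)-v_{j^*}(s)\le R\Delta_1-\Delta_2,\qquad\|\omega-\omega^s\|_1\le R(\Delta_1+\Delta_2),\qquad|v_{j^*}(s)|\le R.\tag{10}$$

*Step 3: a smooth value function.* Put $\varepsilon:=1/(4R)$, $C:=3R$, and

$$\Omega:=\{\zeta=(\theta,\omega):\ \omega\in P,\ \theta\le v_j(\omega)\text{ for all }j\}.$$

Define

$$L(x,\zeta):=\theta-C\sum_{i=1}^l\big(\omega_ix_{i,0}+(1-\omega_i)x_{i,1}\big)-\varepsilon\langle p(\omega),x\rangle-\frac\varepsilon2\|\zeta\|^2,$$

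$$\varphi(x):=\frac\varepsilon2\|x\|^2+\max_{\zeta\in\Omega}L(x,\zeta).$$

The function $L$ is affine in $x$ and strongly concave in $\zeta$. Hence $\varphi$ is strongly convex and differentiable, and $\nabla\varphi(x)=\varepsilon x+\nabla_xL(x,\zeta)$ at the unique maximizer $\zeta$.

We claim that the maximizer for $x=p^s$ is $\zeta^s:=(\theta^s,\omega^s)$, where $\theta^s:=v_{j^*}(s)$. This point belongs to $\Omega$ by the choice of $j^*$. At $x=p^s$, the sum in $L$ equals $\Delta_1$. Also $1-\varepsilon\theta^s\in[1/2,2]$ by (10). For every $\zeta\in\Omega$, (10) therefore gives

$$\begin{aligned}
\langle\nabla_\zeta L(p^s,\zeta^s),\zeta-\zeta^s\rangle
&\le(1-\varepsilon\theta^s)(\theta-\theta^s)-C\Delta_1+2\varepsilon\|\omega-\omega^s\|_1\\
&\le2R\Delta_1-\tfrac12\Delta_2-3R\Delta_1+\tfrac12(\Delta_1+\Delta_2)\le0.
\end{aligned}$$

Concavity proves the claim. Consequently,

$$\nabla\varphi(p^s)=\varepsilon p^s-Ca^s-\varepsilon p^s=-Ca^s,$$

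and Lemma 4.1 applies to $\varphi$.

*Step 4: the quadratic program.* Write $\Omega=\{\zeta:U\zeta\le d\}$ and

$$L(x,\zeta)=\alpha(x)+\langle\beta(x),\zeta\rangle-\frac\varepsilon2\|\zeta\|^2,$$

with affine maps $\alpha$ and $\beta$. Set

$$f(x,y):=\frac\varepsilon2\|x\|^2+\alpha(x)+d^\top y+\frac1{2\varepsilon}\|\beta(x)-U^\top y\|^2.$$

This is a convex quadratic function whose coefficients can be computed in polynomial time. By quadratic programming duality, $\varphi(x)=\min_{y\ge0}f(x,y)$, and the minimum is attained. In particular, every branch of (8) has a minimizer.

Let $(x,y)$ be M-stationary for (8). By Lemma 2.1 and convexity, it minimizes some branch $s$. Hence $x=p^s$ and $f(x,y)=\varphi(x)$. The nonnegative differentiable function $f(\cdot,y)-\varphi$ vanishes at $x$, so $\nabla_xf(x,y)=-Ca^s$. By Proposition 3.1, the defect of $(x,y)$ is $|I(s)|$.

If this defect satisfies the bound in the theorem, then (9) shows that $u_{j^*}$ solves ITER. To recover it, note that $x$ has no biactive index in $J_{j^*}$, so it determines $s$ on that block. We decode every block without biactive indices and test the at most $n$ resulting numbers. This is a polynomial-time reduction, and Lemma 4.3 completes the proof. □

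**Remark 4.1** The lower bounds have the following restrictions. The objectives in Theorem 4.1 are badly conditioned. Theorem 4.2 uses sign-constrained auxiliary variables and coefficients of exponential magnitude. Both theorems concern M-stationary points, or nearby points in the case of Theorem 4.1, and do not cover points that merely have a small KKT residual. We have not determined the best constant in the exponent of Theorem 4.1 or the best $\gamma$ in Theorem 4.2.

Table 1 collects the consequences for randomized algorithms that use polynomially many queries or polynomial time.

**Table 1** Worst-case defect under MPSC LICQ, for large $l$

| Problem | Attainable by random branches | Not attainable |
|---|---|---|
| (4), smooth strongly convex objective given by an oracle | $l/2-c\sqrt{l\log l}$ for every constant $c$ | $l/2-t$ with $t/\sqrt{l\log l}\to\infty$ |
| (8), explicit convex quadratic objective | $l/2-c\sqrt{l\log l}$ for every constant $c$ | $l/2-l^{1-\gamma}$, unless PLS is solvable in randomized polynomial time |
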